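# BALANCE: Diverse Negative Sampling for Fully Efficient Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive estimation fits an unnormalized model by asking it to pick out each observation from among $K$ negatives. Existing general guarantees match maximum likelihood only as $K\to\infty$. Even negatives drawn from the true distribution inflate the asymptotic covariance by a factor $1+1/K$. In this paper, we determine what $K$ negatives can achieve when every sampling scheme is allowed. The information lost by a scheme equals the variance of an unbiased weighted average of gradients, so the best negatives are those that balance the gradient of the observation. The resulting scheme, BALANCE, attains the Cramér–Rao bound with $d$ negatives in every regular model with $d$ parameters. For $K<d$, the optimal worst-case inflation is exactly $1+\frac{d-K}{K(d+1)}$. We also prove dimension-free rates. Finally, we give a practical version that needs neither the true parameter nor the partition function, and is asymptotically optimal for every regular model and every $K$.

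## 1 Introduction

Many probabilistic models are known only up to a normalizing constant, which makes the maximum likelihood estimator (MLE) expensive. Noise-contrastive estimation (NCE) replaces normalization by classification [2]. Its ranking form, also called sampled softmax, hides each observation among $K$ negatives and trains the model to find it [3]. Each loss evaluation then involves only $K+1$ points. The price is a larger estimation error, whose size depends on the negatives.

Sampling schemes fall into two families. Independent schemes draw negatives from a noise distribution. Dependent schemes look at the observation first, for example by perturbing it [7]. Ma and Collins [3] asked about the statistical cost of using few negatives, and Chehab, Gramfort and Hyvärinen [5, 6] asked which noise is optimal. The available answers have two limitations.

**1) General efficiency guarantees require infinitely many negatives.** The gap to the MLE is $O(K^{-1/2})$ for fixed noise [3]. Noise equal to the data distribution leaves a factor $1+1/K$ [4].

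**2) The optimality theory covers only independent noise.** Within that family, the gain from optimization has been found to be modest [6].

This leaves a basic question open. *Over all ways of drawing $K$ negatives, what is the smallest error of ranking NCE, and how many negatives does it need to match the MLE?*

We answer it with an idea from federated learning. In DELTA, Wang, Guo, Lin and Tang [1] view a sampled cohort of clients as an unbiased surrogate for the population. They isolate the *update gap* between the surrogate gradient and the global gradient, and they favor diverse clients whose weighted gradient is close to the global one. We show that an observation and its negatives always form such a cohort, and that its update gap is exactly the Fisher information that is lost. Minimizing this gap gives **BALA**nced **N**oise-**C**ontrastive **E**stimation (BALANCE).

**Toy Example and Motivation.** Take a one-parameter model with true density $p$ and score $s$. One independent negative from $p$ doubles the variance of the MLE. Instead, given an observation $x$ with $s(x)\ne0$, draw $y$ with density proportional to
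$$p(y)\,|s(y)|\,\mathbf 1\{s(x)s(y)<0\}.$$
If $s(x)=0$, take $y=x$. Since $|s|$ is the distance of a gradient from the mean gradient, this is DELTA's diversity sampling, restricted to the opposite side.

Both sides have the same normalizer, because $\mathbb Es=0$. Given the unordered pair, $x$ is therefore the observation with probability $|s(y)|/(|s(x)|+|s(y)|)$. Under these probabilities the pair has mean score zero. The contrastive gradient at the truth thus *equals* the likelihood gradient, and one negative is fully efficient.

**Our contributions.**

- We characterize the information matrices of all negative sampling schemes and show that an optimal scheme exists.
- We prove that $d$ negatives attain the Cramér–Rao bound, and we find the exact worst-case inflation for every $K$ and $d$. No finite number of independent negatives attains the bound.
- When the Cramér–Rao spectrum decays like $j^{-\alpha}$ with $\alpha>1$, we show that the optimal worst-case excess risk is $\Theta(K^{-\alpha})$. Independent negatives give $\Theta(1/K)$.
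- We present PracBALANCE, which attains the optimal risk of each individual model from any consistent pilot estimate and any positive proposal density.

## 2 Related Work

**Contrastive estimation.** Gutmann and Hyvärinen [2] analyzed binary NCE. Chehab et al. [5, 6] derived its optimal independent noise in limiting regimes. For ranking NCE, the closest guarantees are Theorem 4.6 of [3] and Theorem 4.12 of [4]. Olmin et al. [16] connect ranking NCE to conditional importance sampling, which we use to build a candidate pool.

**Dependent negatives.** Correcting a softmax for the way its alternatives were sampled goes back to McFadden [8]. The closest precursor of our design is counter-matching in epidemiology [9], which draws controls from exposure strata different from that of the case. It recovers the full likelihood when the strata determine the covariates. Our results need no such structure.

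**Balanced sampling.** We use several known geometric tools. The two-point law in the toy example is Hall's [14]. The count $d+1$ comes from Carathéodory's theorem and the theory of moment sets [13]. Randomized elimination under linear constraints underlies the cube method [12].

For finite probability vectors, Wang and Li [10] give a sharp covariance bound for unbiased sparsification with protected directions. Zhang [11] proves a trace form, which he attributes to Tinarrage, using boundary distributions and a supporting hyperplane. Lemmas A.1 and A.2 are versions of these results. We prove them for completeness and do not claim them as new. Our contribution is the equivalence with negative sampling, the resulting efficiency bounds on general sample spaces, and the optimal data-driven estimator.

## 3 Theoretical Analysis and an Optimal Negative Sampling Strategy

Section 3.2 analyzes independent negatives. Section 3.3 characterizes arbitrary schemes, and Section 3.4 optimizes over them. The proofs are in the appendices.

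Let $p_\theta\propto e^{\phi_\theta}$ be densities on a standard Borel space $\mathcal X$, with $\theta$ in an open subset of $\mathbb R^d$. We observe $n$ independent copies of $X\sim p=p_{\theta^*}$. Write
$$g=\nabla_\theta\phi_{\theta^*},\qquad \bar g=\mathbb Eg(X),\qquad s=g-\bar g,\qquad F=\mathbb E[ss^\top].$$
Thus $s$ is the score and $F$ is the Fisher information. Throughout, $K\ge1$ and $k=K+1$.

A *scheme with $K$ negatives* is a Markov kernel that maps $x$ to a cohort $Z=(z_1,\dots,z_k,\tau)$ with $x\in\{z_1,\dots,z_k\}$. The tag $\tau$ holds any side information from the sampler. The kernel does not vary with the parameter being fitted. As in [4–6], it may be tuned to $\theta^*$. Section 4 removes this use of $\theta^*$.

Write the conditional law of $X$ given $Z$ as $\sum_jw_j\delta_{z_j}$. Under $p_\theta$, Bayes' rule multiplies $w_j$ by $e^{\phi_\theta(z_j)-\phi_{\theta^*}(z_j)}$ and renormalizes. Up to a constant, the log loss for identifying the observation is therefore
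$$\ell(\theta)=-\phi_\theta(X)+\log\sum_{j=1}^ke^{\phi_\theta(z_j)+o_j},\qquad o_j=\log w_j-\phi_{\theta^*}(z_j).\tag{1}$$
For a shuffled cohort with i.i.d. negatives from $q$, we have $o_j=-\log q(z_j)$ up to a common shift. This is the usual ranking loss.

The *information* of a scheme is
$$J=\mathbb E\operatorname{Cov}(g(X)\mid Z).$$
The estimator based on (1) has asymptotic covariance $J^{-1}$ (Lemma A.4). For a fixed matrix $W\succ0$, define
$$R(J)=\operatorname{tr}(WJ^{-1}),\qquad R_{\rm MLE}=\operatorname{tr}(WF^{-1}),$$
with $R(J)=\infty$ for singular $J$. The choice $W=\mathrm{Id}$ measures squared error, and $W=F$ measures Kullback–Leibler error. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $F^{-1/2}WF^{-1/2}$. We call them the *Cramér–Rao spectrum*. They sum to $R_{\rm MLE}$.

### 3.1 Assumptions

**Assumption 1 (Nondegenerate information).** $F$ is finite and positive definite.

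**Assumption 2 (Local smoothness).** There are $\kappa>0$ and $G:\mathcal X\to[1,\infty)$ with $\mathbb Ee^{\kappa G(X)}<\infty$ such that the following holds on a ball around $\theta^*$. The map $\theta\mapsto\phi_\theta(x)$ is $C^3$, and its derivatives of orders one to three have norm at most $G(x)$.

We call such models *regular*. Assumption 2 holds for smooth models on finite spaces and for exponential families at interior parameters.

One model recurs in the lower bounds. The *uniform categorical model* has $\mathcal X=\{0,\dots,d\}$, $\phi_\theta(0)=0$, $\phi_\theta(j)=\theta_j$ and $\theta^*=0$.

**Table 1: Comparison of sampling schemes for ranking NCE.**

| Negatives | Risk divided by $R_{\rm MLE}$ | Full efficiency |
|---|---|---|
| I.i.d. from fixed noise [3] | $1+O(K^{-1/2})$ | as $K\to\infty$ |
| I.i.d. from $p$ [4] | $1+1/K$ | as $K\to\infty$ |
| Best independent (Theorem 3.1) | exactly $1+1/K$ in the worst case | at no finite $K$ |
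| **BALANCE, PracBALANCE** | exactly $1+\frac{(d-K)_+}{K(d+1)}$ in the worst case | **at $K=d$** |

### 3.2 Analysis of Independent Negatives

Independent negatives are limited by the mean gradient diversity
$$\bar\zeta=\mathbb E\|W^{1/2}F^{-1}(g(X)-\bar g)\|>0.$$

**Theorem 3.1 (Risk of independent negatives).** *Suppose the $K$ negatives are independent of each other and of $X$, with arbitrary laws. Then*
$$R(J)-R_{\rm MLE}\ge\frac{\bar\zeta^2}{K+1}.$$
*In the uniform categorical model with $W=F$, every such scheme has $R(J)\ge(1+1/K)R_{\rm MLE}$. Negatives drawn from $p$ attain this ratio in every model.*

Thus no choice of independent noise removes the term of order $1/K$.

### 3.3 An Improved Analysis for Arbitrary Negatives

**Surrogate gradient formulation.** Let $P$ be a law on $\mathbb R^d$ with finite second moment. An *unbiased cohort for $P$* is a random probability vector $(w_1,\dots,w_k)$, together with random vectors $y_1,\dots,y_k$, such that
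$$\mathbb E\sum_jw_j\delta_{y_j}=P.$$
Following [1], we call $m=\sum_jw_jy_j$ its *surrogate gradient* and $V=\operatorname{Cov}(m)$ its *update gap*. Define
$$\mathcal J_k(P)=\{\operatorname{Cov}(P)-V:\ V\text{ is the update gap of an unbiased cohort for }P\}.$$

**The decomposition of the Fisher information.** From now on, $P$ denotes the law of $g(X)$ unless stated otherwise.

**Theorem 3.2 (Lost information is an update gap).** *The information matrices of schemes with $K$ negatives are exactly the elements of $\mathcal J_k(P)$. Every scheme gives an unbiased cohort, and every unbiased cohort gives a scheme, with*
$$F=J+V.\tag{2}$$

By (2), diversity within a cohort and variance between cohorts have a fixed sum. Good negatives make the first large by making the second small.

### 3.4 Proposed Sampling Strategy: BALANCE

Theorem 3.2 turns the choice of negatives into the problem
$$\min\ \operatorname{tr}\big(W(F-V)^{-1}\big)\quad\text{over unbiased cohorts for }P.\tag{3}$$

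**Corollary 3.3 (Optimal scheme).** *Problem (3) has a solution, and its information matrix $J^*$ is unique. A cohort with information $J\succ0$ is optimal if and only if it minimizes $\mathbb E\|W^{1/2}J^{-1}(m-\bar g)\|^2$ among unbiased cohorts, with this $J$ held fixed.*

BALANCE is the scheme obtained from an optimal cohort. Write $R_K^*=R(J^*)$.

**Theorem 3.4 (Efficiency of BALANCE).** *The following hold in every regular model.*

*(a) If $K\ge d$, then $J^*=F$.*

*(b) If $K<d$, then for every integer $0\le r<K$,*
$$R_K^*-R_{\rm MLE}\le\frac{d-K}{(K-r)(d-r+1)}\sum_{j>r}\lambda_j.$$
*Moreover, one scheme, chosen independently of $W$, satisfies $J^{-1}\preceq\big(1+\frac{d-K}{K(d+1)}\big)F^{-1}$.*

**Theorem 3.5 (Lower bounds for all schemes).** *Let $K<d$.*

*(a) In the uniform categorical model with $W=F$, we have $R_K^*\ge\big(1+\frac{d-K}{K(d+1)}\big)R_{\rm MLE}$.*

*(b) If $\mathcal X$ is finite and the scores of any $d$ distinct outcomes are linearly independent, then $R_K^*>R_{\rm MLE}$.*

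*(c) Let $d\ge2k$ and $\beta_1\ge\dots\ge\beta_d>0$. There are a regular model and a matrix $W\succ0$ with $\lambda_j\le\beta_j$ for all $j$ and*
$$R_K^*-R_{\rm MLE}\ge\frac1{4k}\sum_{j\ge2k}\beta_j.$$

**Corollary 3.6 (The exact price of $K$ negatives).** *Over regular $d$-parameter models and matrices $W\succ0$,*
$$\sup\frac{R_K^*}{R_{\rm MLE}}=1+\frac{(d-K)_+}{K(d+1)}.$$
*Now fix $\alpha>1$, let $d\ge4k$, and restrict to $\lambda_j\le j^{-\alpha}$. The worst-case optimal excess risk is $\Theta(K^{-\alpha})$, whereas with independent negatives it is $\Theta(1/K)$. The constants depend only on $\alpha$.*

**Remark 3.7 (Other contrastive losses).** Changing the classification loss does not help, by Godambe's argument [15]. Let $\psi(\theta;X,Z)\in\mathbb R^d$ be a differentiable, square-integrable estimating function with $\mathbb E_\theta[\psi\mid Z]=0$ near $\theta^*$. Gradients of smooth proper scoring rules have this conditional mean property. Differentiating the finite conditional sum gives, at $\theta^*$,
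$$A:=-\mathbb E\,\partial_\theta\psi=\mathbb E\big[\psi\,(g-\mathbb E[g\mid Z])^\top\big].$$
When $A$ is invertible, the matrix Cauchy–Schwarz inequality shows that the sandwich covariance $A^{-1}\mathbb E[\psi\psi^\top]A^{-\top}$ is at least $J^{-1}$.

## 4 PracBALANCE: The Practical Algorithm

Problem (3) involves the unknown law $P$. As in the practical version of DELTA, we substitute gradients computed on a sample at an earlier parameter value.

Let $q>0$ be a density that we can sample and can evaluate up to a constant. Let $\tilde\theta$ be a pilot estimate, computed for instance on a held-out, vanishing fraction of the data.

**Algorithm 1 (PracBALANCE).** Perform steps 1–4 once for each observation $x$, with fresh randomness.

1. Draw $M-1$ candidates from $q$. Insert $x$ at a uniformly random position $\iota$, obtaining a pool $z_1,\dots,z_M$.
2. Compute $\tilde g_j=\nabla\phi_{\tilde\theta}(z_j)$ and probabilities $\tilde v_j\propto e^{\phi_{\tilde\theta}(z_j)}/q(z_j)$.
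3. Without looking at $\iota$, choose $a_{S,j}\ge0$, indexed by $j\in S\subseteq[M]$ with $|S|\le k$, to solve
$$\min_a\ \operatorname{tr}\big(W(J(a)+\mathrm{Id}/M)^{-1}\big)\quad\text{s.t.}\quad\sum_{S\ni j}a_{S,j}=\tilde v_j\ \text{ for all }j.\tag{4}$$
Here, with $0/0=0$,
$$J(a)=\sum_j\tilde v_j\tilde g_j\tilde g_j^\top-\sum_S\frac{(\sum_{j\in S}a_{S,j}\tilde g_j)(\sum_{j\in S}a_{S,j}\tilde g_j)^\top}{\sum_{j\in S}a_{S,j}}.$$
4. Keep the set $S\ni\iota$ with probability $a_{S,\iota}/\tilde v_\iota$. Give its members the offsets $o_j=\log a_{S,j}-\phi_{\tilde\theta}(z_j)$.

Return the stationary point $\hat\theta$ of the average loss (1) that is nearest to $\tilde\theta$. If there is none, return $\tilde\theta$.

Program (4) is convex, because $J(a)$ is concave in the positive semidefinite order. Any measurable choice of minimizer is allowed, such as the one of least norm. In exponential families the loss is convex, so the last step is ordinary minimization.

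**Theorem 4.1 (Optimality of PracBALANCE).** *Let the model be regular. Suppose that $\tilde\theta$ is independent of the $n$ observations and converges to $\theta^*$ in probability. Let $M=M_n\to\infty$ at any rate. Then, for every fixed $K$ and $W$,*
$$\sqrt n(\hat\theta-\theta^*)\Rightarrow\mathcal N\big(0,(J^*)^{-1}\big).$$
*In particular, the limit is $\mathcal N(0,F^{-1})$ when $K\ge d$.*

**Remark 4.2 (Linear algebra suffices when $K\ge d$).** Start from $w=\tilde v$ and repeat the following while the gradients in its support are affinely dependent. Without using $\iota$, choose $\delta\ne0$ on that support with $\sum_j\delta_j=0$ and $\sum_j\delta_j\tilde g_j=0$. Write $w=tw^++(1-t)w^-$, where $w^\pm$ are the points at which the line through $w$ in direction $\delta$ leaves the simplex. Move to $w^+$ with probability $tw^+_\iota/w_\iota$, and otherwise move to $w^-$.

By Bayes' rule, the current $w$ is always the pilot posterior of $\iota$. Each move removes a candidate and preserves the mean gradient. At most $d+1$ points survive, and their weights are the barycentric coordinates of that mean. The update gap for the pool is zero, so this carries out steps 3 and 4 in $O(Md^3)$ operations.

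## 5 Examples

The following are exact calculations rather than simulations.

**Categorical data.** In the uniform categorical model with $d=10$ and $W=F$, the optimal risk ratios are as follows.

| $K$ | 1 | 2 | 5 | 9 | 10 |
|---|---|---|---|---|---|
| Independent negatives | 2 | 1.5 | 1.2 | 1.111 | 1.1 |
| BALANCE | 1.818 | 1.364 | 1.091 | 1.010 | 1 |

**Symmetric scores.** If $s(X)$ and $-s(X)$ have the same law, the equally weighted cohort $\bar g\pm s(X)$ has zero update gap. One negative is then fully efficient in any dimension. This covers Gaussian mean estimation.

**Gaussian covariance.** A centered Gaussian on $\mathbb R^D$ has $D(D+1)/2$ parameters, but $2D-1$ negatives suffice. After whitening, apply the toy construction to $\|X\|^2-D$. It gives radii $\rho,\rho'$ and weights $w,w'$ with $w\rho^2+w'\rho'^2=D$. Draw an independent, uniformly random orthonormal basis $(e_i)$. Give weight $w/D$ to each $\rho e_i$ and weight $w'/D$ to each $\rho'e_i$. This cohort is unbiased and its second moment is always $\mathrm{Id}$, so $V=0$. Since $\mathrm{Id}$ has rank $D$, at least $D-1$ negatives are necessary.

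**Conditional models.** In the setting of [3], there are finitely many contexts $c$, and both $F$ and $J$ are averages of per-context matrices $F_c$ and $J_c$. Apply Theorem 3.4(a) on the range of each $F_c$. Then $\max_c\operatorname{rank}F_c$ negatives give $J=F$, whatever the number of labels.

## 6 Conclusions, Limitations, and Future Works

Choosing negatives is equivalent to choosing an unbiased cohort with a small update gap. This equivalence gives the exact worst-case price of $K$ negatives, full efficiency at $K=d$, and a data-driven scheme that is optimal for each model.

Our results are asymptotic and assume a well-specified model. The lower bounds concern losses that identify an observation within its cohort, so they do not cover binary NCE or composite likelihoods.

The number $K$ counts the negatives used in the training loss. PracBALANCE also scores $M$ pool points once per observation. Its pool must grow, since Theorem 3.1 applied to the pool gives excess risk at least $\bar\zeta^2/M$. For $K<d$, program (4) ranges over order $M^{K+1}$ subsets. Faster optimal samplers and finite-sample guarantees are left for future work.

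## References

1. L. Wang, Y. Guo, T. Lin, X. Tang. DELTA: Diverse client sampling for fasting federated learning. NeurIPS, 2023. arXiv:2205.13925.
2. M. Gutmann, A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. JMLR, 2012.
3. Z. Ma, M. Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. EMNLP, 2018.
4. S. Singh, S. Tu, V. Sindhwani. Revisiting energy based models as policies: Ranking noise contrastive estimation and interpolating energy models. arXiv:2309.05803, 2023.
5. O. Chehab, A. Gramfort, A. Hyvärinen. The optimal noise in noise-contrastive learning is not what you think. UAI, 2022.
6. O. Chehab, A. Gramfort, A. Hyvärinen. Optimizing the noise in self-supervised learning: From importance sampling to noise-contrastive estimation. arXiv:2301.09696, 2023.
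7. C. Ceylan, M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. ICML, 2018.
8. D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, 1978.
9. B. Langholz, Ø. Borgan. Counter-matching: A stratified nested case-control sampling method. Biometrika, 1995.
10. Z. Wang, M. Li. Protected unbiased sparsification: A sharp Loewner curve. arXiv:2611.15247, 2026.
11. G. Zhang. Exact recovery thresholds for weighted data selection in vector-valued linear regression. arXiv:2608.30254, 2026.
12. J.-C. Deville, Y. Tillé. Efficient balanced sampling: The cube method. Biometrika, 2004.
13. G. Winkler. Extreme points of moment sets. Mathematics of Operations Research, 1988.
14. W. J. Hall. On the Skorokhod embedding theorem. Technical report, Stanford University, 1968.
15. V. P. Godambe. Conditional likelihood and unconditional optimum estimating equations. Biometrika, 1976.
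16. A. Olmin, J. Lindqvist, L. Svensson, F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. AISTATS, 2024.
17. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## Appendix A. Techniques

The first two lemmas are the finite sparsification tools discussed in Section 2 (see [10, 11]).

**Lemma A.1 (Removing one point).** *Let $w$ be a probability vector with $N$ positive entries. Let $L\subseteq\{\delta\in\mathbb R^N:\sum_j\delta_j=0\}$ be a subspace of dimension $\nu\ge1$. There is a finitely supported, mean-zero random $\delta\in L$ such that $w+\delta$ is nonnegative, has a zero entry, and satisfies*
$$\mathbb E\langle\delta,f\rangle^2\le\operatorname{Var}_w(f)/\nu^2\qquad\text{for all }f\in\mathbb R^N.$$

*Proof.* Choose a basis of $L$ that is orthonormal for the inner product $\sum_j\delta_j\delta'_j/w_j$. In its coordinates $u\in\mathbb R^\nu$, we have $\delta_j=w_j\langle u,t_j\rangle$, where
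$$\sum_jw_jt_j=0,\qquad\sum_jw_jt_jt_j^\top=\mathrm{Id}.$$
The polytope $\mathcal B=\{u:1+\langle u,t_j\rangle\ge0\text{ for all }j\}$ is compact and has $0$ in its interior. On its boundary, $w+\delta$ has a zero entry. Bessel's inequality gives $\|\sum_jw_jf_jt_j\|^2\le\operatorname{Var}_w(f)$. It therefore suffices to find a finitely supported law on $\partial\mathcal B$ with $\mathbb Eu=0$ and $\mathbb Euu^\top\preceq\mathrm{Id}/\nu^2$.

Suppose there is none. Then the compact convex hull of $\{(u,uu^\top):u\in\partial\mathcal B\}$ is strictly separated from the closed convex set $\{0\}\times\{Y:Y\preceq\mathrm{Id}/\nu^2\}$. So there are $b$, a symmetric $A$, and $\gamma$ with
$$u^\top Au+\langle b,u\rangle\ge\gamma>\operatorname{tr}A/\nu^2\qquad\text{on }\partial\mathcal B.$$
Here $A\succeq0$, since the separating functional is bounded above on the second set. Adding a small multiple of $\mathrm{Id}$ preserves both inequalities, so assume $A\succ0$.

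The set $\{u:u^\top Au+\langle b,u\rangle<\gamma\}$ is an ellipsoid $\{(u-c)^\top A(u-c)<\rho^2\}$ with $\rho^2=\gamma+c^\top Ac$. It contains $0$ and misses $\partial\mathcal B$, so it lies in $\mathcal B$. Hence, for every $j$,
$$\rho\sqrt{t_j^\top A^{-1}t_j}\le1+\langle c,t_j\rangle.$$
Squaring and averaging with the weights $w_j$ gives
$$\rho^2\operatorname{tr}A^{-1}\le1+\|c\|^2\le1+(c^\top Ac)\operatorname{tr}A^{-1}.$$
Thus $\gamma\le1/\operatorname{tr}A^{-1}\le\operatorname{tr}A/\nu^2$, a contradiction. ∎

**Lemma A.2 (Finite laws).** *Let $P$ be a finitely supported law on $\mathbb R^d$. If $K\ge d$, some unbiased cohort has $V=0$. If $0\le r<K<d$ and $\Pi$ is an orthogonal projector of rank $r$, some unbiased cohort has*
$$\Pi V=0,\qquad V\preceq h\operatorname{Cov}(P),\qquad h=\frac{d-K}{(K+1-r)(d-r)}.$$

*Proof.* Let $y_j$ be the atoms of $P$, and let $C(w)$ be their covariance under weights $w$. For a mean-zero perturbation $\delta$ that stays in the simplex,
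$$\mathbb EC(w+\delta)=C(w)-\operatorname{Cov}\Big(\sum_j\delta_jy_j\Big).$$
Start from the masses of $P$. While the number $N$ of positive weights exceeds $k$, apply Lemma A.1 to them as follows.

- If $N>d+1$, take $L=\{\sum_j\delta_j=0,\ \sum_j\delta_jy_j=0\}$. Then $\nu\ge1$ and $\mathbb EC(w+\delta)=C(w)$.
- If $N\le d+1$, take $L=\{\sum_j\delta_j=0,\ \Pi\sum_j\delta_jy_j=0\}$. Then $\nu\ge N-1-r$, so $\mathbb EC(w+\delta)\succeq\big(1-(N-1-r)^{-2}\big)C(w)$.

The weights form a martingale, so the final cohort is unbiased. If $K\ge d$, only the first case occurs, and $V=0$.

Otherwise, $\Pi m$ never changes, which gives $\Pi V=0$. Since $N$ strictly decreases, induction on $N$ gives
$$\operatorname{Cov}(P)-V\succeq\prod_{i=K+1-r}^{d-r}(1-i^{-2})\operatorname{Cov}(P).$$
The product telescopes to $\frac{(K-r)(d-r+1)}{(K+1-r)(d-r)}=1-h$. ∎

We write $\mathcal W_2$ for the quadratic Wasserstein distance. Convergence in $\mathcal W_2$ is equivalent to weak convergence together with convergence of second moments, and it implies uniform integrability of $\|y\|^2$ [17, Definition 6.8 and Theorem 6.9].

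**Lemma A.3 (Stability).** *Let $P_n\to P$ in $\mathcal W_2$.*

*(a) Every element of $\mathcal J_k(P)$ is a limit of elements of $\mathcal J_k(P_n)$.*

*(b) Every sequence $J_n\in\mathcal J_k(P_n)$ has a subsequence converging to an element of $\mathcal J_k(P)$.*

*Proof.* Since $\operatorname{Cov}(P_n)\to\operatorname{Cov}(P)$, it suffices to follow the update gaps.

(a) Take a cohort for $P$. Keep its weights, and move each $y_j$ to $y'_j$ using the kernel of an optimal coupling of $P$ with $P_n$. The result is unbiased for $P_n$. By Jensen's inequality,
$$\mathbb E\|m-m'\|^2\le\mathbb E\sum_jw_j\|y_j-y'_j\|^2=\mathcal W_2(P,P_n)^2\to0.$$

(b) View each $y_j$ as a point of the one-point compactification of $\mathbb R^d$. The laws of the cohorts then have a weakly convergent subsequence. Testing against $\sum_jw_jf(y_j)$, for continuous $f$ on the compactification, shows that the limit is unbiased for $P$. In particular, $w_j=0$ almost surely on $\{y_j=\infty\}$, and we reset such points to $0$.

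Let $c_T:\mathbb R^d\to[0,1]$ be continuous, compactly supported, and equal to $1$ on the ball of radius $T$. The truncated gradient $m_T=\sum_jw_jc_T(y_j)y_j$ is a bounded continuous function of the cohort. Its first two moments therefore converge along the subsequence. For the $n$-th cohort, Jensen's inequality gives
$$\mathbb E\|m-m_T\|^2\le\int_{\|y\|>T}\|y\|^2\,dP_n,$$
and the same bound holds for the limit with $P$ in place of $P_n$. These bounds vanish as $T\to\infty$, uniformly in $n$. Hence $\operatorname{Cov}(m)$ converges to the update gap of the limit. ∎

**Lemma A.4 (Asymptotic normality).** *In a regular model, apply the $n$-th of a deterministic sequence of schemes independently to $n$ observations. Suppose the information matrices satisfy $J_n\to J\succ0$. Then there is a fixed ball around $\theta^*$ in which, with probability tending to one, the average loss $L_n$ has exactly one stationary point $\hat\theta$. This point satisfies $\sqrt n(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,J^{-1})$.*

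*Proof.* At $\theta^*$,
$$\nabla\ell=-g(X)+\mathbb E[g\mid Z],\qquad\nabla^2\ell=-\nabla^2\phi(X)+\mathbb E[\nabla^2\phi\mid Z]+\operatorname{Cov}(g\mid Z).$$
The gradient has mean zero and covariance $J_n$, and the Hessian has mean $J_n$. By Assumption 2 and conditional Jensen, each of their moments is bounded uniformly over schemes. Lyapunov's central limit theorem and Chebyshev's inequality give
$$\sqrt n\,\nabla L_n(\theta^*)\Rightarrow\mathcal N(0,J),\qquad\nabla^2L_n(\theta^*)\to J\text{ in probability}.$$

Put $\hat G=\mathbb E[G(X)\mid Z]$, so that $\mathbb Ee^{\kappa\hat G}\le\mathbb Ee^{\kappa G}$. Fix $\rho\le\kappa/8$ smaller than the radius in Assumption 2. For $\|\theta-\theta^*\|\le\rho$, Jensen's inequality in the denominator bounds the $j$-th softmax weight in (1) by $w_je^{\rho(G(z_j)+\hat G)}$. The third derivative of the log-sum is bounded by a constant times the softmax average of $G^3$. Thus
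$$\|\nabla^3\ell(\theta)\|\le G(X)+Ce^{\rho\hat G}\,\mathbb E[G^3e^{\rho G}\mid Z].$$
The right side has a second moment bounded uniformly over schemes.

Consequently, with probability tending to one, $\nabla^2L_n$ is Lipschitz on this ball with a fixed constant. On a smaller fixed ball, $L_n$ is then strongly convex with a fixed modulus. Since $\nabla L_n(\theta^*)=O_P(n^{-1/2})$, that ball contains a unique stationary point, at distance $O_P(n^{-1/2})$ from $\theta^*$. A Taylor expansion of $\nabla L_n(\hat\theta)=0$ gives the limit law. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.2

Given a scheme, take its posterior weights $w_j$ and set $y_j=g(z_j)$. The tower property shows that this cohort is unbiased. Its surrogate gradient is $m=\mathbb E[g(X)\mid Z]$, so (2) is the law of total covariance.

Conversely, take an unbiased cohort $(w,y)$. Draw each $z_j$ from the conditional law of $X$ given $g(X)=y_j$. Then $g(z_j)=y_j$ almost surely whenever $w_j>0$. Next draw an index $\iota\sim w$. Unbiasedness gives $y_\iota\sim P$, and hence $z_\iota\sim p$.

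Set $Z=(z_1,\dots,z_k,w)$, and let the scheme be the conditional law of $Z$ given $z_\iota$. Its posterior is $\sum_jw_j\delta_{z_j}$, so its information is $F-V$. Neither direction uses invertibility of $F$. ∎

When $J\succ0$, the inequality $(\mathrm{Id}-A)^{-1}\succeq\mathrm{Id}+A$ for $0\preceq A\prec\mathrm{Id}$ and the Cauchy–Schwarz inequality give, respectively,
$$R(J)-R_{\rm MLE}\ge\operatorname{tr}(F^{-1}WF^{-1}V),\qquad\operatorname{tr}(FJ^{-1})\ge\frac{d^2}{d-\operatorname{tr}(F^{-1}V)}.\tag{5}$$
When $J$ is singular, the risk is infinite and the lower bounds below are trivial.

In the uniform categorical model, put $t_x=F^{-1/2}s(x)$. The constant function and the coordinates of $t$ form an orthonormal basis of $L^2(p)$. Therefore
$$\langle t_x,t_y\rangle=(d+1)\mathbf 1\{x=y\}-1.\tag{6}$$

### B.2 Proof of Theorem 3.1

Let $B=W^{1/2}F^{-1}$ and $u=Bs/\|Bs\|$, with $u=0$ where $s=0$. Let $U$ be $\sum_ju(z_j)$ minus its expectation. Independence gives $\mathbb E\|U\|^2\le k$ and $\mathbb E\langle Bs(X),U\rangle=\bar\zeta$. Since $U$ is a function of $Z$,
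$$\bar\zeta^2\le k\,\mathbb E\|\mathbb E[Bs(X)\mid Z]\|^2=k\operatorname{tr}(F^{-1}WF^{-1}V).$$
The first claim now follows from (5).

In the uniform categorical model with $W=F$, (6) gives $\bar\zeta^2=d$. Hence $\operatorname{tr}(F^{-1}V)\ge d/k$, and the second part of (5) gives $R(J)\ge d(1+1/K)$.

Finally, a shuffled cohort with negatives from $p$ consists of $k$ i.i.d. points with equal weights. Thus $V=F/k$ and $J^{-1}=(1+1/K)F^{-1}$. ∎

### B.3 Proof of Corollary 3.3

The information is linear in the law of the cohort, so $\mathcal J_k(P)$ is convex. It is compact by Lemma A.3(b), and it contains $KF/k\succ0$. The function $R$ is lower semicontinuous, and it is strictly convex where finite. It therefore has a unique minimizer on $\mathcal J_k(P)$. Its gradient is $-J^{-1}WJ^{-1}$, so by (2) the stated condition is the first-order optimality condition. ∎

### B.4 Proof of Theorem 3.4

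Multiply all gradients by $F^{-1/2}$. We may then assume that $F=\mathrm{Id}$ and that $W$ has eigenvalues $\lambda_j$. Approximate $P$ in $\mathcal W_2$ by finitely supported laws. Apply Lemma A.2 to each of them, and pass to a limit using Lemma A.3(b).

If $K\ge d$, the limit has $V=0$. Since $J\preceq F$ for every scheme, this proves (a).

If $K<d$, let $\Pi$ project onto the top $r$ eigenvectors of $W$. The limit satisfies $\Pi V=0$ and $V\preceq h\,\mathrm{Id}$, so $V\preceq h(\mathrm{Id}-\Pi)$. Hence
$$J^{-1}\preceq\mathrm{Id}+\frac h{1-h}(\mathrm{Id}-\Pi),\qquad\frac h{1-h}=\frac{d-K}{(K-r)(d-r+1)}.$$
Theorem 3.2 realizes this $J$ by a scheme. Taking the trace against $W$ proves (b). For $r=0$, the construction does not involve $W$. ∎

### B.5 Proof of Theorem 3.5

Write $w(x)=\mathbb P(X=x\mid Z)$. This posterior has at most $k$ nonzero entries.

(a) By (6),
$$\operatorname{tr}(F^{-1}V)=(d+1)\,\mathbb E\sum_xw(x)^2-1\ge\frac{d-K}{K+1}.$$
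The second part of (5) gives $R(J)\ge d\cdot\frac{d(K+1)}{K(d+1)}$. This is the claim, since $R_{\rm MLE}=d$.

(b) By (5), equality $R_K^*=R_{\rm MLE}$ would force an optimal scheme to have $V=0$. Then $\sum_xw(x)s(x)=0$ almost surely. This is a linear dependence among at most $k\le d$ scores, which is excluded.

(c) Put $\beta'_j=\min(\beta_j,\beta_{2k})$, $\Lambda=\sum_j\beta'_j$ and $\pi_j=\beta'_j/(2\Lambda)$. Note that $\Lambda\ge2k\beta_{2k}$. On $\{0,\dots,d\}$, use the base measure $(1/2,\pi_1,\dots,\pi_d)$, and set
$$\phi_\theta(0)=0,\qquad\phi_\theta(j)=\theta_j/\sqrt{\pi_j},\qquad\theta^*=0.$$
Then $F=\mathrm{Id}-\sqrt\pi\sqrt\pi^\top$, which lies between $\mathrm{Id}/2$ and $\mathrm{Id}$.

Take $W=FDF$ with $D=\operatorname{diag}(\beta')$. The $\lambda_j$ are the eigenvalues of $D^{1/2}FD^{1/2}\preceq D$, so $\lambda_j\le\beta_j$.

For any scheme, let $b_j=\mathbb P(w(j)>0)$. Then $\sum_jb_j\le k$. Since $\mathbb Ew(j)=\pi_j$, Cauchy–Schwarz gives $\mathbb Ew(j)^2\ge\pi_j^2/b_j$. By (5) and a second use of Cauchy–Schwarz, the excess risk is at least
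$$\operatorname{tr}(DV)\ge\sum_j\beta'_j\pi_j\Big(\frac1{b_j}-1\Big)\ge\frac1{2\Lambda}\Big(\frac{\Lambda^2}k-\beta_{2k}\Lambda\Big)\ge\frac\Lambda{4k}.$$
Finally, $\Lambda\ge\sum_{j\ge2k}\beta_j$. ∎

### B.6 Proof of Corollary 3.6

The exact ratio follows from Theorem 3.4 with $r=0$ and Theorem 3.5(a).

For polynomial decay, take $r=\lfloor K/2\rfloor$ in Theorem 3.4(b) and $\beta_j=j^{-\alpha}$ in Theorem 3.5(c). Both bounds have order $K^{-\alpha}$ when $d\ge4k$.

Independent negatives from $p$ have excess risk $R_{\rm MLE}/K=O(1/K)$. For the matching lower bound, take $\phi_\theta(x)=\langle\theta,x\rangle$ on $\{\pm1\}^d$, with $\theta^*=0$ and $W=\operatorname{diag}(j^{-\alpha})$. Then $\bar\zeta\ge1$, and Theorem 3.1 applies. ∎

## Appendix C. Analysis of the Practical Algorithm

We prove Theorem 4.1. In Steps 1–4 the pilot is a deterministic sequence $\theta_n\to\theta^*$. Put $\epsilon_n=\|\theta_n-\theta^*\|$ and $\Delta_n=\phi_{\theta_n}-\phi_{\theta^*}$. For large $n$, Assumption 2 gives
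$$|\Delta_n|\le\epsilon_nG,\qquad\|\nabla\phi_{\theta_n}-g\|\le\epsilon_nG.$$

**Step 1: The offsets are correct.** Under $p_\theta$, the posterior of $\iota$ given the pool is proportional to $e^{\phi_\theta(z_j)}/q(z_j)$. Observing $S$ multiplies it by $a_{S,j}/\tilde v_j$. The result is proportional to $e^{\phi_\theta(z_j)+o_j}$ on $S$. Thus Algorithm 1 is a scheme with $K$ negatives, whose tag consists of the pool and $S$, and its loss is (1). Denote its information by $J_n\in\mathcal J_k(P)$.

**Step 2: The pool approximates $P$.** Let $\tilde P_n=\sum_j\tilde v_j\delta_{\tilde g_j}$ and $\omega=p/q$. For a continuous $f$ of at most quadratic growth,
$$\int f\,d\tilde P_n=\frac{M^{-1}\sum_j\omega(z_j)e^{\Delta_n(z_j)}f(\tilde g_j)}{M^{-1}\sum_j\omega(z_j)e^{\Delta_n(z_j)}}.$$
The observation contributes $O_P(1/M)$ to each average. The other points are i.i.d. from $q$, and dominated convergence gives
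$$\mathbb E_q\big|\omega e^{\Delta_n}f(\nabla\phi_{\theta_n})-\omega f(g)\big|=\mathbb E_p\big|e^{\Delta_n}f(\nabla\phi_{\theta_n})-f(g)\big|\to0.$$
By the law of large numbers, the ratio tends to $\int f\,dP$ in probability. Apply this to a countable convergence-determining family and to $f(y)=\|y\|^2$. Passing to almost surely convergent subsequences shows that $\mathcal W_2(\tilde P_n,P)\to0$ in probability.

**Step 3: The optimized pool information converges.** Let $\tilde J_n=J(a)$ at the solution of (4). Apply Theorem 3.2 to the sample space $[M]$, with law $\tilde v$ and gradients $\tilde g_j$.

Every feasible $a$ is a scheme on $[M]$ with information $J(a)$. Conversely, take any scheme on $[M]$ and replace its cohort by the set of its distinct indices. This gives a feasible $a$. It conditions on less, so it cannot decrease the information. Hence $\tilde J_n$ minimizes $R(J+\mathrm{Id}/M)$ over all of $\mathcal J_k(\tilde P_n)$.

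Consider a subsequence along which $\tilde P_n\to P$ almost surely. By Lemma A.3(a), the optimal values have limit superior at most $R(J^*)$. By Lemma A.3(b) and lower semicontinuity, every limit point of the bounded sequence $\tilde J_n$ minimizes $R$ on $\mathcal J_k(P)$. That minimizer is unique, so $\tilde J_n\to J^*$ in probability.

**Step 4: The pilot error is harmless.** Let $v$ be the posterior of $\iota$ given the pool under $\theta^*$. Define
$$\Gamma=\max\{G(X),\ \mathbb E[G(X)\mid\text{pool}],\ \mathbb E[G(X)\mid Z]\}.$$
Then $\mathbb Ee^{\kappa\Gamma}\le3\,\mathbb Ee^{\kappa G}$. By Jensen's inequality,
$$\frac{\tilde v_\iota}{v_\iota}=\frac{e^{\Delta_n(X)}}{\sum_jv_je^{\Delta_n(z_j)}}\le e^{2\epsilon_n\Gamma}.$$

Fix a unit vector $u$. Put $\mu_Z=\mathbb E[\langle u,g(X)\rangle\mid Z]$ and $\xi=\langle u,g(X)\rangle-\mu_Z$. Then $|\xi|\le2\Gamma$ and $\mathbb E\xi^2=u^\top J_nu$.

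Given the pool, $u^\top\tilde J_nu$ is the smallest mean squared error in predicting $\langle u,\tilde g_\iota\rangle$ from $S$ when $\iota\sim\tilde v$. Use $\mu_Z$ as the predictor, and change the law of $\iota$ to $v$. For large $n$, this gives
$$\begin{aligned}\mathbb E\,u^\top\tilde J_nu&\le\mathbb E\big[e^{2\epsilon_n\Gamma}(|\xi|+\epsilon_n\Gamma)^2\big]\\&\le u^\top J_nu+13\epsilon_n\,\mathbb E\big[\Gamma^3e^{2\epsilon_n\Gamma}\big]=u^\top J_nu+O(\epsilon_n).\end{aligned}$$
Step 3 and Fatou's lemma now give $\liminf u^\top J_nu\ge u^\top J^*u$.

Every limit point of $J_n$ therefore lies in the compact set $\mathcal J_k(P)$ and dominates $J^*$. Its risk is at most $R(J^*)$, so it equals $J^*$. Thus $J_n\to J^*$.

Lemma A.4 now applies. Its stationary point is the only one in a fixed ball around $\theta^*$, and both it and $\theta_n$ tend to $\theta^*$. With probability tending to one, it is therefore the stationary point nearest to the pilot. This proves the theorem for deterministic pilots.

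**Step 5: Random pilots.** Every subsequence of $\tilde\theta$ has a further subsequence that converges almost surely to $\theta^*$. The pilot is independent of the observations, so along that subsequence Step 4 gives the limit $\mathcal N(0,(J^*)^{-1})$ conditionally on the pilot. Bounded convergence removes the conditioning. The limit is the same for every subsequence, which completes the proof. ∎
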